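# An ascending-price algorithm for computing an O(log log n)-approximate exchange equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a polynomial-time approximation algorithm for exchange economies with $n$ goods and nonnegative, nondecreasing, concave utilities that can be evaluated efficiently. Its prices and allocation clear the market and balance every budget exactly. Each trader receives at least a $1/\alpha$ fraction of the best utility she can afford, where $\alpha=(1+o(1))\ln\ln d$ and $d\le n$ is the largest number of goods that one trader likes. For complementary CES utilities with elasticities bounded away from zero, $\alpha$ is a constant. For Leontief economies with $N$ nonzero coefficients, $O(N\log n)$ arithmetic operations suffice to find prices at which demand is at most $O(\log\log d)$ times supply. The algorithms only raise prices. We prove that $\ln\ln n$ is the optimal leading term for ascending rules that must handle arbitrary increasing budgets.

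## 1 Introduction

An exchange economy has $m$ traders and $n\ge 2$ divisible goods, with one unit of each good. Trader $i$ owns a rational bundle $\omega_i\ge 0$, $\omega_i\neq0$, and $\sum_i\omega_i=e$, the vector of all ones. At prices $p>0$ she faces the problem

$$\begin{array}{ll}\text{maximize} & u_i(x)\\ \text{subject to} & p^Tx\le p^T\omega_i,\quad x\ge 0.\end{array}\tag{1}$$

Let $v_i(p)$ be its optimal value. The theorem of Arrow and Debreu [2] guarantees, under mild conditions, prices at which the traders can all solve their problems without exceeding the supply. Computing such prices is PPAD-hard, so we ask what fraction of $v_i(p)$ an efficient algorithm can guarantee to everyone. Approximations of this kind go back to Deng, Papadimitriou and Safra [10].

**Definition 1** For $\alpha\ge1$, prices $p>0$ and bundles $x_i\ge0$ form an *$\alpha$-equilibrium* if
$$\sum_i x_i=e,\qquad p^Tx_i=p^T\omega_i,\qquad u_i(x_i)\ge v_i(p)/\alpha\quad\text{for all } i.$$

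We work under the following assumption.

**Assumption 1** *Each $u_i:R^n_+\to R_+$ is continuous, concave and nondecreasing, and is scaled so that $u_i(e)=1$. It depends only on a given nonempty set $J_i$ of goods, the goods that trader $i$ likes. It can be evaluated at a rational point within error $\delta$ in time polynomial in the encoding lengths and $\log(1/\delta)$.*

This covers all nonzero piecewise-linear utilities of this kind that are given explicitly, separable or not. Two families deserve separate mention. The *Leontief* and the *complementary CES* utilities are, respectively,

$$u_i(x)=\min_{j\in J_i}\frac{x_j}{a_{ij}},\qquad\quad u_i(x)=\Big(\sum_{j\in J_i}a_{ij}x_j^{\,r}\Big)^{1/r}\quad(r<0),$$

where $a_{ij}>0$ exactly when $j\in J_i$. The *elasticity* of the CES utility is $\sigma=1/(1-r)\in(0,1)$. A Leontief economy is a *pairing* economy if $m=n$ and trader $i$ owns good $i$. Its coefficient matrix is $A=(a_{ij})$.

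Dang, Ye and Zhu [8] compute equilibria of pairing economies by following an interior-point path with a parameter $t\in[0,1]$. The point at $t$ gives each trader a $t$ fraction of her optimal utility. Their path reaches $t=1$, but it can turn backwards, and they prove no bound on the work needed. This suggests asking how large a value of $t$ can be reached in polynomial time by any method. Equal prices give $t=1/n$.

We show that $t=(1-o(1))/\ln\ln n$ can be reached, in every economy that satisfies Assumption 1. More precisely, let $L\ge1$ be an integer for which the following holds.

**Assumption 2** *Each trader either likes at most $2^L$ goods, or has a complementary CES utility with elasticity at least $1/(L+1)$.*

The choice $L=\lceil\log_2 n\rceil$ is always allowed. Our main result, Theorem 3, computes an $\alpha$-equilibrium in polynomial time with

$$\alpha=\ln (L+2)+\ln\ln (L+2)+O(1).$$

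If each trader likes at most $d$ goods, this is $(1+o(1))\ln\ln d$ as $d\to\infty$, however large the economy is. For complementary CES utilities with elasticities at least $\sigma$, it is $O(\log(2/\sigma))$.

Section 2 gives a sufficient condition for an $\alpha$-equilibrium, and Section 3 relates the problem to earlier work. Section 4 proves a lower bound for ascending prices. Sections 5 and 6 construct an ascending price path that matches it to first order. Section 7 derives the main algorithm, and Section 8 gives a nearly linear time version for Leontief economies.

## 2 Characterization of an approximate equilibrium

Concavity and nonnegativity give

$$u_i(\lambda x)\ge\lambda u_i(x)\qquad(0\le\lambda\le1).\tag{2}$$

In particular $u_i(x)\le\max\{1,\|x\|_\infty\}$. So for prices $p>0$ and a budget $w>0$, the maximum

$$G_i(p,w)=\max_{x\ge0}\ \{w\ln u_i(x)-p^Tx\}$$

is attained. Its maximizers are the Gale demands of [13, 17]. We call $x\ge0$ an *$\epsilon$-demand* of trader $i$ at $(p,w)$ if it is zero outside $J_i$ and attains $G_i(p,w)$ within $\epsilon$.

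**Lemma 1** *If $x$ is an $\epsilon$-demand at $(p,w)$ and $\epsilon\le w/4$, then $p^Tx\le2w$.*

**Proof** Comparing $x$ with $x/2$ and using (2), we get $p^Tx/2\le w\ln2+\epsilon\le w$. ∎

The next lemma adapts the argument by which Garg, Tao and Végh [13] obtain a factor of 2 for Fisher markets, that is, markets with fixed budgets.

**Lemma 2** *Let $c\ge7$ and $p>0$. Suppose that each $x_i$ is an $\epsilon$-demand at $(p,w_i)$, and that*
$$\epsilon\le w_i/c^2,\qquad cw_i\le p^T\omega_i\le(c+1)w_i,\qquad \sum_i x_i\le e.$$
*Then the unsold goods can be distributed so as to give a $(c+5)$-equilibrium.*

**Proof** Let $\bar x$ solve (1), and put $\tau=u_i(\bar x)/u_i(x_i)$ and $\lambda=1/c^2$. Comparing $x_i$ with $(1-\lambda)x_i+\lambda\bar x$ gives

$$w_i\ln\big(1+\lambda(\tau-1)\big)\le\lambda p^T\bar x+\epsilon\le w_i\,\frac{c+2}{c^2}.$$

Since $\exp(a)-1\le a+a^2$ on $[0,1]$, it follows that $\tau-1\le c+2+(c+2)^2/c^2\le c+4$.

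By Lemma 1, the unspent income $b_i=p^T\omega_i-p^Tx_i$ is positive. The unsold bundle $e-\sum_ix_i$ has value $\sum_ib_i$. Give trader $i$ the share $b_i/\sum_hb_h$ of it. This clears the market and balances every budget, and no utility decreases. ∎

We obtain such bundles from an Eisenberg–Gale program [12] with reserve prices. Given budgets $w>0$ and reserve prices $q\ge e$, consider

$$\begin{array}{ll}\text{maximize} & F(x)=\sum_i w_i\ln u_i(x_i)+q^T\big(e-\sum_ix_i\big)\\ \text{subject to} & \sum_ix_i\le e,\quad x_i\ge0,\quad x_{ij}=0\ \ (j\notin J_i).\end{array}\tag{3}$$

Its Lagrangian dual is to minimize $D(p)=e^Tp+\sum_iG_i(p,w_i)$ over $p\ge q$. Slater's condition holds, so both optima are attained and are equal. For a feasible pair the duality gap is

$$D(p)-F(x)=\sum_i\big[G_i(p,w_i)-w_i\ln u_i(x_i)+p^Tx_i\big]+(p-q)^T\Big(e-\sum_ix_i\Big),\tag{4}$$

and every term on the right is nonnegative.

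**Lemma 3** *Let $w>0$, $q\ge e$ and $0<\epsilon<1$ be rational, and let $B\ge\max\{e^Tw,e^Tq\}$ be an integer. A feasible pair with gap at most $\epsilon$ can be found in time polynomial in the encoding length of the data. Its entries can be taken to be multiples of $2^{-b}$, where $b=O(\log(mnB/\epsilon))$.*

**Proof** We use a standard consequence of the ellipsoid method [14, Section 4.3]. Suppose that a convex function on an explicitly given full-dimensional polytope has a known Lipschitz constant and can be evaluated to any accuracy. Then it can be minimized within $\delta$ in oracle time polynomial in the encoding lengths and $\log(1/\delta)$.

For the primal problem, impose $x_{ij}\ge\eta$ for $j\in J_i$, where $\eta\le1/(4m)$. Mix an optimal solution with the equal split, giving the latter weight $m\eta$. By (2), this shows that the restriction costs at most $3m\eta B$. On feasible points with $x_{ij}\ge\eta/2$ for $j\in J_i$, inequality (2) shows that $u_i\ge\eta/2$ and that $F$ is $(2B/\eta+mB)$-Lipschitz in the maximum norm. Thus $F$ can be evaluated and maximized to the required accuracy.

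For the dual problem, Lemma 1 shows that the maximizer defining $G_i(p,w_i)$ has $\ell_1$-norm at most $2w_i$ when $p\ge e$. So $G_i$ can be evaluated by a similar maximization over a box, and $D$ is $(n+2B)$-Lipschitz. In an optimal pair, a good with $p_j>q_j$ is sold out, and hence $p_j\le\sum_ip^Tx_i\le2B$. It therefore suffices to minimize $D$ over $q\le p\le(2B+1)e$.

Take $\eta=\epsilon/(12mB)$ and solve each problem within $\epsilon/4$. Then round $x$ down and $p$ up. This preserves feasibility, and by the Lipschitz bounds the stated grid adds at most $\epsilon/4$ to the gap. ∎

## 3 Connection to the interior-point path and to bimatrix games

Consider a pairing economy. Without its random perturbation, the path of Dang, Ye and Zhu [8] is defined by

$$UAp=tp,\qquad A^Tu+y=e,\qquad Yp=(1-t)e,\qquad u,y,p\ge0,$$

where $U$ and $Y$ are the diagonal matrices of the vectors $u$ and $y$. Dropping the centrality condition $Yp=(1-t)e$ leaves

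$$UAp=tp,\qquad A^Tu\le e,\qquad u,p>0.\tag{5}$$

System (5) says that, at prices $p$, demand is at most $1/t$ times supply. In matrix terms, the row scaling $UA$ has spectral radius $t$ and column sums at most 1.

**Proposition 1** *(a) An $\alpha$-equilibrium of a pairing economy yields a solution of (5) with $t=1/\alpha$.*

*(b) If all entries of $A$ lie in $[1,2]$ and $(u,p)$ solves (5) with $t>0$, then $u/e^Tu$ is a symmetric $4(1-t)/t$-approximate Nash equilibrium of the symmetric game with payoff matrix $A^T$.*

**Proof** (a) Here $v_i(p)=p_i/(Ap)_i$. Set the $i$th entry of $u$ to $tv_i(p)$. Then $a_{ij}u_i\le x_{ij}$, and summing over $i$ gives $A^Tu\le e$.

(b) Normalize $e^Tp=1$, so that $tp/2\le u\le tp$. Since $p^T(e-A^Tu)=1-t$, we have $u^T(e-A^Tu)\le t(1-t)$. Against $u/e^Tu$, every pure strategy earns at most $1/e^Tu$. The regret is therefore at most $t(1-t)/(e^Tu)^2\le4(1-t)/t$. ∎

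Codenotti et al. [7] showed that Leontief economies encode bimatrix games. Huang and Teng [15] used this to exclude a fully polynomial approximation scheme, unless PPAD is in P. Rubinstein [19] proved that, under the exponential time hypothesis for PPAD, some constant additive accuracy for bimatrix games cannot be achieved in polynomial time. The usual symmetrization of a game loses only a constant factor in accuracy. By Proposition 1, under that hypothesis $\alpha$ cannot be brought arbitrarily close to 1, even for pairing economies.

For separable piecewise-linear utilities, Deligkas et al. [9] proved PPAD-hardness for some constant $\alpha>1$, assuming the PCP-for-PPAD conjecture. A proof of that conjecture is announced in [18]. For CES utilities with any fixed $r<-1$, Chen, Paparas and Yannakakis [5] proved PPAD-hardness at inverse-polynomial accuracy.

Polynomial-time algorithms are known under various restrictions. These include linear utilities [20], gross substitutes [3], CES utilities with $-1\le r<0$ [6], and a fixed number of goods [11]. The closest result to ours is the following.

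**Theorem 1** (Garg, Tao and Végh [13]) *In a Fisher market with concave utilities, an allocation maximizing the Nash welfare, together with its dual prices, gives every buyer at least half of the best utility she can afford.*

This theorem uses the fact that budgets are fixed. In an exchange economy, raising a price enriches the owners of the good. They then demand other goods, whose prices must rise in turn. Our task is to make this process stop.

## 4 Ascending prices cannot do better than ln ln n

We first isolate the quantity that governs the process. Fix Leontief utilities, with coefficient vectors $a_i$. An *ascending rule* is shown positive budget vectors $w^0\le w^1\le\cdots$, one at a time. It answers with positive prices $p^0\le p^1\le\cdots$ at which the demand $\sum_iw_i^ka_i/a_i^Tp^k$ is at most $e$.

The rule has *ratio* $\beta$ if there is a constant $b$ such that $e^Tp^k\le\beta e^Tw^k+b$ for every budget sequence and every $k$. If budgets are set to a $t$ fraction of income and $t\beta<1$, such a rule keeps the prices bounded.

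**Theorem 2** *For $n=2^L$ there is a 0–1 Leontief matrix with $n$ goods on which every ascending rule has ratio at least $\ln L-3$.*

**Proof** The goods are the leaves of a complete binary tree of depth $L$. The traders are the nodes other than the root, and each likes the leaves of her subtree, with coefficient 1.

Start with all budgets equal to 1, and let $v_0$ be the root. In round $k=1,\dots,L$, let $v_k$ be a child of $v_{k-1}$ whose subtree has the smaller total price under $p^{k-1}$. Add $M$ to the budget of $v_k$.

Let $\gamma_s^k$ be the total price of the subtree of $v_s$ under $p^k$. Put $P=e^Tp^L$, $\delta_0=e^Tp^0$ and $\delta_k=e^T(p^k-p^{k-1})$, so that $\sum_k\delta_k=P$. The numbers $g_s=\gamma_s^{s-1}$ satisfy $2g_1\le\delta_0$ and $2g_{s+1}\le g_s+\delta_s$. Summing gives $\sum_sg_s\le P$. Also $\gamma_s^{s+h-1}\le g_s+\delta_s+\dots+\delta_{s+h-1}$, so

$$\sum_{s=1}^{L-h+1}\gamma_s^{s+h-1}\le(h+1)P\qquad(1\le h\le L).$$

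In round $k$, the demand for a leaf below $v_k$ is at least $\sum_{s\le k}M/\gamma_s^k$, and it must be at most 1. Sum over $k$, group the terms by $h=k-s+1$, and apply the Cauchy–Schwarz inequality:

$$\frac LM\ge\sum_{h=1}^L\ \sum_{s=1}^{L-h+1}\frac1{\gamma_s^{s+h-1}}\ge\sum_{h=1}^L\frac{(L-h+1)^2}{(h+1)P}.$$

Hence

$$\frac P{ML}\ge\sum_{h=1}^L\frac{1-2(h-1)/L}{h+1}\ge\ln L-3.$$

The final total budget is $m+ML$. Letting $M\to\infty$ proves the theorem. ∎

Theorem 2 limits rules that treat the budgets as an arbitrary increasing sequence. It is not a hardness result for the equilibrium problem itself.

## 5 The ascending price path

Our rule raises a price for two reasons. One is excess demand. The other is a *mark-up*: when a trader receives new money, the prices of her goods go up even if those goods are not scarce.

The mark-up has the form of the multiplicative update for online covering of Alon et al. [1] and Buchbinder and Naor [4]. Here it serves to limit how much more expensive a trader's bundle can later become, on average over the money. The cost of removing excess demand depends only on the logarithm of that growth.

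**Definition 2** Put $p^0=e$, $w^0=0$ and $f^0=0$. Consider a sequence $(w^k,p^k,x^k)$, $k=1,\dots,K$, with $0<w^1\le\dots\le w^K$. Define

$$\Delta^k=w^k-w^{k-1},\qquad f^k=\sum_i\frac{\Delta_i^k}{w_i^k}\,x_i^k,\qquad q_j^k=p_j^{k-1}\big(1+f_j^{k-1}\big)+\sum_{i:\,j\in J_i}\frac{\Delta_i^k}{|J_i|}.\tag{6}$$

The sequence is an *ascending path with error $\epsilon$* if, for every $k$:

(a) $p^k\ge q^k$ and $(p^k-q^k)^T(e-\sum_ix_i^k)\le\epsilon$;

(b) $x_i^k$ is an $\epsilon$-demand at $(p^k,w_i^k)$ for every $i$;

(c) $f^k\le e$.

The vector $f^k$ is the part of the demand financed by new money. By (4), any feasible pair for (3) with data $(w^k,q^k)$ and gap at most $\epsilon$ satisfies (a), (b) and (c).

From now on, put

$$\theta=\frac L{L+1},\qquad\kappa=\frac1\theta=1+\frac1L,$$

and fix an integer $c\ge7$ such that

$$c\ \ge\ 7+\kappa\ln\big(4(L+1)c\big).\tag{7}$$

One can take $c=\ln(L+2)+\ln\ln(L+2)+O(1)$, and we do so. Such an integer is found by evaluating the logarithms to constant accuracy.

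**Proposition 2** *Under Assumptions 1 and 2, every ascending path with $K$ rounds and error $\epsilon\le\min_iw_i^1/(6nmK)$ satisfies*

$$e^Tp^K\le(c-1)\,e^Tw^K+2n.$$

Solving (3) exactly in each round therefore gives an ascending rule of ratio $c-1$. For Leontief utilities this is $(1+o(1))\ln\ln n$, which matches Theorem 2.

## 6 Growth of prices along the path

This section proves Proposition 2. Write $P=e^Tp^K$ and $W=e^Tw^K=\sum_{i,k}\Delta_i^k$. For each trader and round, define the *loss*

$$\Lambda_{ik}=\ln u_i(x_i^k)-\frac{G_i(p^K,w_i^K)}{w_i^K}.$$

It compares her position in round $k$ with her position at the final prices. We first bound the total price by the losses, using the dual objective of (3) as a potential.

**Lemma 4** $\displaystyle P\le n+4W+\sum_{i,k}\Delta_i^k\Lambda_{ik}$.

**Proof** Fix $i$. Put $g^0=0$ and $g^k=G_i(p^k,w_i^k)$ for $k\ge1$. Then

$$g^{k-1}\ge w_i^{k-1}\ln u_i(x_i^k)-(p^{k-1})^Tx_i^k,\qquad w_i^k\ln u_i(x_i^k)-(p^k)^Tx_i^k\ge g^k-\epsilon.$$

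The first inequality is the definition of $G_i$ when $k\ge2$, and is trivial when $k=1$. The second is (b). Together they give

$$(p^k-p^{k-1})^Tx_i^k\le\Delta_i^k\ln u_i(x_i^k)+g^{k-1}-g^k+\epsilon.$$

Sum over $k$ and $i$, using $\sum_k\Delta_i^k=w_i^K$. We obtain

$$\sum_k(p^k-p^{k-1})^T\sum_ix_i^k\le\sum_{i,k}\Delta_i^k\Lambda_{ik}+mK\epsilon.\tag{8}$$

By (a), and because $q^k\ge p^{k-1}$,

$$e^T(p^k-q^k)\le(p^k-p^{k-1})^T\sum_ix_i^k+\epsilon.\tag{9}$$

By Lemma 1, $(p^k)^Tf^k\le2e^T\Delta^k$. So the mark-ups in (6) satisfy

$$\sum_ke^T(q^k-p^{k-1})\le3W.\tag{10}$$

Now add (9) over $k$, and use (8), (10), $e^Tp^0=n$ and $(m+1)K\epsilon\le W$. ∎

For $j\in J_i$, define

$$\rho_j^k=\frac{p_j^K}{p_j^k}\ge1,\qquad s_{ij}^k=\frac{p_j^kx_{ij}^k}{w_i^k}+\frac1{|J_i|},\qquad R_{ik}=\sum_{j\in J_i}s_{ij}^k\,(\rho_j^k)^\theta.$$

Thus $R_{ik}$ measures the later growth of the prices of the goods that trader $i$ likes. The next lemma is where the mark-up is used.

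**Lemma 5** $\displaystyle\sum_{i,k}\Delta_i^kR_{ik}\le2(L+1)P$.

**Proof** Fix a good $j$, and put

$$\mu_k=\sum_{i:\,j\in J_i}\frac{\Delta_i^k}{|J_i|},\qquad\nu_k=p_j^kf_j^k.$$

Then $\sum_{i:\,j\in J_i}\Delta_i^ks_{ij}^k=\mu_k+\nu_k$, which is the length of the interval $I_k=[\,p_j^k-\mu_k,\ p_j^k+\nu_k\,]$.

By (6) and (a), $p_j^k-\mu_k\ge p_j^{k-1}+\nu_{k-1}>0$. So these intervals have disjoint interiors. By (c), every $\xi\in I_k$ satisfies $\xi\le2p_j^k\le2p_j^K$. Therefore

$$\sum_k\frac{\mu_k+\nu_k}{(p_j^k)^\theta}\le2^\theta\int_0^{2p_j^K}\xi^{-\theta}\,d\xi=2(L+1)(p_j^K)^{1-\theta}.$$

Multiply by $(p_j^K)^\theta$ and sum over $j$. ∎

**Lemma 6** $\Lambda_{ik}\le2+\kappa\ln(2R_{ik})$ *for all $i$ and $k$.*

**Proof** Fix $i$ and $k$. We abbreviate $x=x_i^k$, $w=w_i^k$, $s_j=s_{ij}^k$, $\rho_j=\rho_j^k$ and $R=R_{ik}$. All sums run over $j\in J_i$.

*Case 1: $|J_i|\le2^L$.* Let $S=\sum_js_j\rho_j$. Then $S\ge1$, and $(p^K)^Tx/w_i^K\le(p^K)^Tx/w\le S$. Testing the bundle $x/S$ in the definition of $G_i(p^K,w_i^K)$ and using (2), we find

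$$\frac{G_i(p^K,w_i^K)}{w_i^K}\ge\ln u_i(x)-\ln S-1.$$

So $\Lambda_{ik}\le1+\ln S$. Since $s_j\ge2^{-L}$, we have $\rho_j^\theta\le2^LR$, and hence

$$\rho_j^{1-\theta}=(\rho_j^\theta)^{1/L}\le2R^{1/L}.$$

It follows that $S\le2R^{1+1/L}\le(2R)^\kappa$, which proves the claim in this case.

*Case 2: $u_i$ is complementary CES with elasticity $\sigma\ge1/(L+1)$.* The cost of one unit of utility is

$$C(p)=\Big(\sum_ja_{ij}^\sigma p_j^{1-\sigma}\Big)^{1/(1-\sigma)},$$

and $G_i(p,w)=w\ln(w/C(p))-w$. At prices $p^k$, the optimal expenditure shares are $s_j^*=a_{ij}^\sigma(p_j^k/C(p^k))^{1-\sigma}$, and the exact demand is $x_j^*=ws_j^*/p_j^k$.

We claim that $s_j^*\le2s_j$. Put $\xi_j=x_j/x_j^*$. Since $r<0$, the power mean inequality gives

$$\frac{u_i(x)}{u_i(x^*)}=\Big(\sum_js_j^*\xi_j^r\Big)^{1/r}\le\prod_j\xi_j^{s_j^*}.$$

By (b), it follows that $\sum_js_j^*(\xi_j-1-\ln\xi_j)\le\epsilon/w$, and every term of this sum is nonnegative. If $\xi_j\le1/2$, then $\xi_j-1-\ln\xi_j>1/6$, so $s_j^*\le6\epsilon/w\le1/n\le s_j$. Otherwise $s_j^*\le2p_j^kx_j/w\le2s_j$. This proves the claim.

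By Lemma 1, $u_i(x)\le2w/C(p^k)\le2w_i^K/C(p^k)$. Therefore

$$\Lambda_{ik}\le1+\ln2+\ln\frac{C(p^K)}{C(p^k)}.$$

As $0<1-\sigma\le\theta$, the power mean inequality and the claim give

$$\frac{C(p^K)}{C(p^k)}=\Big(\sum_js_j^*\rho_j^{1-\sigma}\Big)^{1/(1-\sigma)}\le\Big(\sum_js_j^*\rho_j^\theta\Big)^{1/\theta}\le(2R)^\kappa.\qquad∎$$

**Proof of Proposition 2** The weights $\Delta_i^k/W$ sum to 1. Lemmas 5 and 6 and Jensen's inequality give

$$\sum_{i,k}\Delta_i^k\Lambda_{ik}\le2W+\kappa W\ln\frac{4(L+1)P}W.$$

By Lemma 4,

$$P\le n+W\Big(6+\kappa\ln\frac{4(L+1)P}W\Big).$$

Now use $\ln(P/W)\le\ln c-1+P/(cW)$ and (7) to obtain

$$\Big(1-\frac\kappa c\Big)P\le n+(c-1-\kappa)W.$$

Finally, $1-\kappa/c\ge1/2$, and $(c-1-\kappa)/(1-\kappa/c)=c-c/(c-\kappa)\le c-1$. ∎

## 7 Ascending-price algorithm

The algorithm lets each trader spend a $1/c$ fraction of her current income and follows the ascending path until the prices settle. Solving a sequence of Fisher markets with updated budgets is an old idea; see Jain, Mahdian and Saberi [16] for linear utilities. Here it is the reserve prices (6) that force termination.

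**Initialization**

Set $p^0=e$, $w^0=0$, $f^0=0$ and $k=1$. Let

$$\epsilon=\frac{\min_ie^T\omega_i}{6n^2mc^3}.$$

**Budgets and reserve prices**

Set $w_i^k=\omega_i^Tp^{k-1}/c$ for every $i$, and compute $q^k$ from (6).

**Market step**

Use Lemma 3, with $B=5cn$, to find a feasible pair $(x^k,p^k)$ for (3) with data $(w^k,q^k)$ and gap at most $\epsilon$. Compute $f^k$ from (6).

**Termination**

If $p^k\le(1+1/c)p^{k-1}$, distribute the unsold goods as in Lemma 2 and stop. Otherwise increase $k$ by 1 and return to the budget step.

**Theorem 3** *Under Assumptions 1 and 2, the algorithm stops after $O(nc\log c)$ market steps, runs in polynomial time, and returns an $\alpha$-equilibrium with*

$$\alpha=c+5=\ln(L+2)+\ln\ln(L+2)+O(1).$$

**Proof** Prices never decrease, so neither do budgets. For $K\le nc^2$, the first $K$ rounds form an ascending path whose error meets the condition of Proposition 2. Since $e^Tw^K\le e^Tp^K/c$, that proposition gives

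$$e^Tp^K\le2cn.\tag{11}$$

This also justifies the choice of $B$ by induction, because $e^Tw^{K+1}\le2n$ and $e^Tq^{K+1}\le2e^Tp^K+e^Tw^{K+1}\le5cn$.

The sum $\sum_j\ln p_j^k$ starts at zero. By (11) and concavity, it is at most $n\ln(2c)$ during the first $nc^2$ rounds. Every round that does not terminate increases it by at least $\ln(1+1/c)\ge1/(c+1)$. So there are at most $n(c+1)\ln(2c)<nc^2$ such rounds, and the algorithm stops.

In the last round, $p^{k-1}\le p^k\le(1+1/c)p^{k-1}$. Hence $cw_i^k\le\omega_i^Tp^k\le(c+1)w_i^k$. Also $\epsilon\le w_i^k/c^2$ and $\sum_ix_i^k\le e$. Lemma 2 now gives a $(c+5)$-equilibrium.

All $p^k$ and $x^k$ are bounded and lie on one grid, whose precision is polynomial in the input length. The data of each market step are computed from the previous two rounds. So all numbers have polynomial length, and Lemma 3 bounds the time per round. ∎

**Corollary 1** *Let $A$ be a nonnegative rational $n\times n$ matrix with no zero row and at most $d$ nonzero entries per row. System (5) can be solved in polynomial time with $t=(1-o(1))/\ln\ln d$, as $d\to\infty$.*

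This follows from Theorem 3 and Proposition 1(a). The solution need not lie on the interior-point path of [8].

## 8 A nearly linear time algorithm for Leontief economies

For Leontief utilities, the ascending path can be followed without solving any convex program. The exact demand at $(p,w_i)$ is $x_i=w_ia_i/a_i^Tp$. Write $z=\sum_ix_i$. Let $N$ be the total number of nonzero entries of the vectors $a_i$ and $\omega_i$. Take $L=\max\{1,\lceil\log_2d\rceil\}$, where $d=\max_i|J_i|$.

**Theorem 4** *In a Leontief economy with arbitrary endowments, $O(N\log n)$ arithmetic operations and comparisons suffice to find prices $p>0$ with*

$$\sum_i\frac{\omega_i^Tp}{a_i^Tp}\,a_i\le18c\,e,\qquad c=O(\log\log(d+2)).$$

*Thus the traders' exactly optimal demands exceed supply by a factor of at most $18c$.*

**Proof** We build an ascending path with error 0, in which $x^k$ always consists of exact demands. Each change of budgets is carried out in two rounds, both with $p^k=q^k$. The first round adds the terms $\Delta_i^k/|J_i|$ of (6). The second leaves the budgets fixed and applies the factors $1+f_j$. Conditions (a) and (b) hold in both rounds, and $f=0$ after the second.

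Begin with the budgets $w_i=e^T\omega_i/(cn)$. Then $f^1\le(e^Tw^1)e=e/c$, so (c) holds.

We maintain estimates $\hat p_j$ and $\hat\gamma_i$, initially exact. Reset $\hat p_j$ to $p_j$ whenever $p_j\ge2\hat p_j$. Reset $\hat\gamma_i$ to $a_i^T\hat p$ whenever $a_i^T\hat p\ge2\hat\gamma_i$. Keep the sums $a_i^T\hat p$, $\omega_i^T\hat p$ and $\hat z=\sum_iw_ia_i/\hat\gamma_i$ up to date. Then

$$\hat p\le p\le2\hat p,\qquad z\le\hat z\le4z.$$

Repeat the following steps while one of them applies.

*Price step.* If $\hat z_j>8$ for some $j$, double $p_j$.

*Budget step.* Otherwise, if $\frac98w_i\le\omega_i^T\hat p/c$ for some $i$, multiply $w_i$ by $\frac98$, using the two rounds described above.

Before a price step we have $z_j>2$. Each $a_i^Tp$ at most doubles, so $z_j>1$ afterwards, and (a) holds. Before a budget step we have $z\le8e$. Prices do not fall, so the resulting vector $f$ is at most one eighth of the trader's previous bundle, and (c) holds. The rounds therefore form an ascending path.

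Throughout, $w_i\le\omega_i^Tp/c$. Proposition 2 then gives $e^Tp\le2cn$, so every price stays in $[1,2cn]$. Consequently each estimate is reset $O(\log n)$ times, each good has $O(\log n)$ price steps, and each trader has $O(\log n)$ budget steps. Each such event costs time proportional to the number of nonzero coefficients of the good or trader concerned. This includes maintaining the lists of eligible goods and traders. The total is $O(N\log n)$.

At termination, $z\le8e$ and $\omega_i^Tp\le2\omega_i^T\hat p\le\frac94cw_i$ for every $i$. Multiplying these bounds proves the theorem. ∎

Giving each trader a $1/(18c)$ fraction of her demand, and sharing the remainder as in Lemma 2, turns these prices into an $18c$-equilibrium.

We have not optimized the constants or run experiments. Whether an absolute constant $\alpha$ can be achieved in polynomial time for all Leontief economies remains open. By Theorem 2, an ascending rule that treats the budgets as an arbitrary increasing sequence cannot supply the price bound needed for this.
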